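# Safe Linear Bandits with Optimal Strong Regret and Violation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In *safe linear bandits*, a learner maximizes an unknown linear reward over a convex body in $\mathbb R^d$ under $m$ unknown linear constraints. It is charged *strong* regret and *strong* violation, so good rounds cannot offset bad ones. Optimistic algorithms attain the optimal rate $\widetilde O(d\sqrt T)$, but they solve NP-hard problems to choose their actions. The best known polynomial-time algorithms, including those of Gangrade and Saligrama (2025), attain $\widetilde O(d^{3/2}\sqrt T)$. We close this gap. Assuming only feasibility, we give a polynomial-time algorithm with $\widetilde O(d\sqrt T)$ strong regret and violation. Given a strictly safe action, it attains the same dependence on $d$ and $T$ with no violation, also against adversarial convex losses. The algorithm builds on the scheme of Stradi et al. (2024) for constrained MDPs, in which an adversarial regret minimizer faces a best-responding dual player. We combine that scheme with a convex confidence bound derived from the mean width of log-concave measures.

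## 1 Introduction

Linear bandits model repeated decisions whose expected reward is an unknown linear function of the action. Often the action must also respect limits that are learned from the same noisy experiments, such as a cap on the toxicity of a drug mixture. *Safe linear bandits* (Amani et al., 2019; Gangrade et al., 2024) describe these limits by unknown linear constraints. Since overdosing one patient is not repaired by underdosing the next, performance is measured by summing only the positive parts of the per-round losses and violations. We call these sums the *strong* regret and the *strong* violation.

Optimistic methods keep both sums within $\widetilde O(d\sqrt T)$, which is the minimax rate even without constraints. However, their action selection is NP-hard. The known tractable alternatives either enlarge the confidence ellipsoid or perturb the estimates at random, and both pay a factor $\sqrt d$. Table 1 of Gangrade and Saligrama (2025) records this gap both when small violations are tolerated and when they are forbidden. Hutchinson et al. (2024b) meet the same gap with adversarial losses. This raises the following question.

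> *Can a **polynomial-time** learner reach the **optimal** $\widetilde O(d\sqrt T)$ rate for **strong** regret and **strong** violation under unknown linear constraints?*

We show that it can, in all three settings. In the table, $\rho$ and $\Delta$ are the safety margin and the suboptimality of a given safe action, and logarithmic factors are omitted.

| Setting | Violation | Known, inefficient | Known, polynomial time | This paper, polynomial time |
|---|---|---|---|---|
| Feasibility only | same as regret | $d\sqrt T$ | $d^{3/2}\sqrt T$ | $d\sqrt T$ |
| Safe action given | $0$ | $(1+\frac\Delta\rho)d\sqrt T$ | $(1+\frac\Delta\rho)d^{3/2}\sqrt T$ | $(1+\frac\Delta\rho)d\sqrt T$ |
| Adversarial losses | $0$ | $d\sqrt T/\rho$ | $d^{3/2}\sqrt T/\rho$ | $d\sqrt T/\rho$ |

Our starting point is an idea that Stradi et al. (2024) used to avoid linear programs in constrained MDPs. If the dual player best responds to the current estimates, the Lagrangian gap is nonnegative in every round, up to estimation error. The ordinary regret of an adversarial primal learner then controls both strong metrics. We use this idea to dispense with the optimistic program of safe linear bandits.

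## 2 Related Works

Safe linear bandits with no violation were introduced by Amani et al. (2019), and developed by Moradipari et al. (2021), Pacchiano et al. (2021) and Hutchinson et al. (2024a). Gangrade et al. (2024) drop the safe action and obtain $\widetilde O(d\sqrt T)$ strong regret and violation with an inefficient optimistic method. Gangrade and Saligrama (2025) give the first efficient method for that setting, with rate $\widetilde O(d^{3/2}\sqrt T)$. For adversarial convex losses, Hutchinson et al. (2024b) prove the two earlier bounds in the last row of the table. To our knowledge, these are the best existing rates. Without unknown constraints, efficient $\widetilde O(d\sqrt T)$ regret is known (Hazan and Karnin, 2016).

Several of our tools come from other work. Pairing a no-regret learner with a best response is classical in games (Freund and Schapire, 1999). Our search over reward levels is the inexact secant method of Aravkin et al. (2019). Scaling toward a safe action follows Hutchinson et al. (2024a), and estimating its margin follows Pacchiano et al. (2021). Restarted learners appear in Hazan and Seshadhri (2009). Paying for poor estimates at distant points with negative regret is an idea from bandit convex optimization (Bubeck et al., 2017).

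Gaussian width was used as a design criterion for linear bandits by Wagenmaker et al. (2021). Our geometric input is a theorem of Milman (2015). Mean-width estimates also serve in bandit convex optimization, to position the domain (Fokkema et al., 2024; Bakhtiari et al., 2026).

## 3 Preliminaries

### 3.1 Safe Linear Bandits

The action set $K$ is a convex body in the Euclidean unit ball of $\mathbb R^d$. It is given by a membership oracle and a known inscribed ball of radius $r_0$. The reward vector $\theta$ and the cost vectors $g_1,\dots,g_m$ are unknown and have norm at most $1$. The thresholds $\alpha_i\in[-1,1]$ are known.

In round $t\in[T]$, the learner plays $x_t\in K$. It observes $\langle\theta,x_t\rangle$ and every $\langle g_i,x_t\rangle$, each with additive noise that is $1$-subgaussian given the past and $x_t$. Here $\xi$ is $\sigma$-subgaussian if $\mathbb E e^{s\xi}\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$.

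### 3.2 Offline Optimization

Let $G(x):=\max_{i\in[m]}(\langle g_i,x\rangle-\alpha_i)$ and $Y:=\{x\in K:G(x)\le0\}$. We assume that $Y\neq\emptyset$. Let $x^*$ attain $\mathrm{OPT}:=\max_{x\in Y}\langle\theta,x\rangle$.

**Definition 1 (Lagrangian at level $v$).** For $\lambda$ in the probability simplex $\Lambda\subset\mathbb R^{m+1}$, let
$$\mathcal L_v(x,\lambda):=\lambda_0\big(v-\langle\theta,x\rangle\big)+\sum_{i\in[m]}\lambda_i\big(\langle g_i,x\rangle-\alpha_i\big).$$
Its value under the dual best response is
$$F_v(x):=\max_{\lambda\in\Lambda}\mathcal L_v(x,\lambda)=\max\{v-\langle\theta,x\rangle,\;G(x)\}.$$

### 3.3 Online Learning

The strong regret and the strong violation are
$$R_T:=\sum_{t=1}^T\big[\mathrm{OPT}-\langle\theta,x_t\rangle\big]^+,\qquad V_T:=\sum_{t=1}^T\big[G(x_t)\big]^+ .$$
We consider three settings.

- **(S) Soft constraints.** Nothing more is assumed.
- **(H) Hard constraints.** The learner knows some $x^\circ\in K$ with $\rho:=-G(x^\circ)>0$, and must ensure $V_T=0$. It knows neither $\rho$ nor $\Delta:=\mathrm{OPT}-\langle\theta,x^\circ\rangle$.
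- **(A) Adversarial losses.** As in Hutchinson et al. (2024b), $x^\circ=0\in K$ and $\rho=\min_i\alpha_i>0$. The reward is replaced by a continuous convex loss $f_t:K\to[0,1]$. It is chosen as a function of $x_1,\dots,x_{t-1}$ and revealed, as an evaluation oracle, after round $t$. The learner must ensure $V_T=0$, and its regret is $R_T^{\rm adv}:=\sum_tf_t(x_t)-\min_{x\in Y}\sum_tf_t(x)$.

Fix a confidence $\delta\in(0,1)$ and a sufficiently large universal constant $C_0$. We use throughout
$$\beta:=\Big\lceil C_0\big(\ln^2(2d)+\sqrt{\ln(2mT/\delta)}\big)\Big\rceil,\quad L:=\log_2(2T),\quad W:=200\beta dL,\quad\delta_0:=\frac{\delta}{8T^2}.$$
The letter $C$ denotes universal constants. Running times count arithmetic operations and oracle calls.

## 4 Parameter Estimation

We regard the randomness used to sample queries as a seed $\omega$ drawn in advance. The environment does not see unused randomness, so the noise remains subgaussian given $\omega$ and the past.

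**Definition 2.** A *log-concave batch* on a convex body $S$ is a sequence of $n=NJ$ queries $y_t\in S$, split into $J\le T$ blocks of length $N\ge\beta^2d$, with the following two properties.

1. Given the history before block $j$, its queries are i.i.d. with density at least $p_j/2$. Here $p_j\propto e^{-U_j}$ on $S$, for a convex function $U_j\ge0$.
2. The queries and the functions $U_j$ are determined by $\omega$ and the history before the batch.

Suppose that query $y_t$ returns $o_t=\langle a,y_t\rangle+\xi_t$. The least-squares estimate of $a$ is $\widehat a:=(\sum_ty_ty_t^\top)^{-1}\sum_to_ty_t$.

**Lemma 1.** *Suppose that at most $m+1$ vectors are observed along a log-concave batch, with noise that is $3$-subgaussian given $\omega$ and the past. With probability at least $1-\delta_0$, each of these vectors $a$ satisfies*
$$|\langle\widehat a-a,y\rangle|\le\frac{\beta}{\sqrt n}\Big(d+\frac1J\sum_{j=1}^JU_j(y)\Big)\qquad\forall y\in S.$$

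For uniform sampling ($U_j=0$), the error is $\widetilde O(d/\sqrt n)$ on all of $S$. The usual confidence ellipsoid certifies only $d^{3/2}/\sqrt n$, for example at the vertices of a simplex. This is where we save the factor $\sqrt d$. The bound is also convex in $y$, so adding it to a loss preserves tractability.

## 5 A Best-Response Primal-Dual Algorithm

### 5.1 The BR-EW Algorithm

Our main procedure is *best-response exponential weights* (BR-EW). It works on a convex body $S\subseteq K$, with a function
$$H(y)=\max_{\lambda\in\Lambda}\sum_{i=0}^m\lambda_i\big(\langle a_i,y\rangle-b_i\big),\qquad\|a_i\|\le1,\quad|b_i|\le1,$$
where only the $b_i$ are known. In each round it outputs a point $y_t$ and a *certificate* $c_t$, intended to bound $H(y_t)$ from above. It then receives noisy values of all the $\langle a_i,y_t\rangle$ and a continuous convex loss $f_t:S\to[0,1]$.

**Algorithm 1 (BR-EW).** Set $N=\beta^2d$ and $\overline H_0\equiv2$. For epochs $k=0,1,\dots$:

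1. Set $J_k=4^kd$, $n_k=NJ_k$, $\epsilon_k=2^{-k}$ and $\eta_k=\epsilon_k/(16N)$. The epoch has $J_k$ blocks of $N$ rounds.
2. The primal loss of round $t$ is $\ell_t:=f_t+\overline H_k$. Let $Q_{s,j}$ be the sum of these losses over blocks $s,\dots,j-1$ of the epoch. Let $p_{s,j}\propto\exp(-\eta_kQ_{s,j})$ on $S$.
3. In each round $t$ of block $j$, take $s=1$ with probability $1/2$, and otherwise draw $s$ uniformly from $[J_k]$. Draw $y_t\sim p_{s,j}$ if $s\le j$, and $y_t\sim p_{1,j}$ if $s>j$. Output $y_t$ and $c_t=\overline H_k(y_t)$.
4. At the end of the epoch, compute numbers $z_j\in[\min_SQ_{1,j}-1,\ \min_SQ_{1,j}]$ and set $D_k:=\frac1{J_k}\sum_{j=1}^{J_k}(Q_{1,j}-z_j)$.
5. Compute the least-squares estimates $\widehat a_i$ from this epoch alone, and set
$$\overline H_{k+1}(y):=\max_{\lambda\in\Lambda}\sum_{i=0}^m\lambda_i\big(\langle\widehat a_i,y\rangle-b_i\big)+\epsilon_k+\frac{D_k(y)}{16n_k}.$$

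Step 3 is the primal player. It mixes copies of exponential weights, where copy $s$ is restarted at block $s$. Step 5 is the dual player, which best responds to every action under the estimates. The last two terms in Step 5 are exactly the width in Lemma 1. By induction, every $\overline H_k$ is convex, so every $p_{s,j}$ is log-concave.

### 5.2 Soft and Hard Constraints

In setting (S), we run BR-EW on $F_v$ and lower $v$ toward OPT.

**Algorithm 2 (level search on a convex body $S\ni x^*$).** Set $v_1=1$. For stages $j=1,2,\dots$:

1. Start a new run of BR-EW on $S$, with $H=F_{v_j}$ and $f_t\equiv0$, and play its points.
2. Stop the run at the first length $\tau$ at which its certificates sum to at least $4W\sqrt\tau$. Let $u_j$ be their average.
3. Set $v_{j+1}=v_j-h_j$, where $h_1=\frac34u_1$ and $h_j=h_{j-1}\frac{3u_j}{4u_{j-1}-3u_j}$ for $j\ge2$.

In settings (H) and (A), the certificates tell us how far to pull each point toward $x^\circ$. Define $\Phi(x):=\max\{G(x),\langle\theta,x^\circ-x\rangle\}$ in (H), and $\Phi:=G$ in (A).

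**Algorithm 3 (safe play).**

1. *Margin.* In (A), set $\rho_0=\rho$. In (H), play $x^\circ$ until its empirical margin satisfies $\widehat\rho_t\ge3\beta/\sqrt t$, and set $\rho_0=\widehat\rho_t-\beta/\sqrt t$.
2. *Localization.* Set $S=K$ and $\kappa=2$. While $\kappa>\rho_0$:
   - play $\lceil(32\beta d/\rho_0)^2\rceil$ uniform points of $x^\circ+\frac{\rho_0}{\rho_0+\kappa}(S-x^\circ)$;
   - let $\widehat\Phi$ be $\Phi$ with the least-squares estimates from these rounds plugged in;
   - replace $S$ by $\{x\in S:\widehat\Phi(x)\le3\kappa/8\}$, and then halve $\kappa$.
3. *Main phase.* In (H), run Algorithm 2 on $S$. In (A), run BR-EW on $S$ with $H=[G]^+$ and losses $\rho f_t$. When the inner algorithm outputs $(y_t,c_t)$, play
$$x_t=\gamma_ty_t+(1-\gamma_t)x^\circ,\qquad\gamma_t:=\frac{\rho_0}{\rho_0+\min\{[c_t]^+,\rho_0\}}\in[\tfrac12,1].$$
Let $o_t$ be the vector of observations. In (A), return $o_t/\gamma_t$ to the inner algorithm. In (H), draw $\chi_t\sim\mathrm{Bernoulli}(1-\gamma_t)$. If $\chi_t=1$, spend an extra round on $x^\circ$ and observe $o_t'$. Return $(o_t-\chi_to_t')/\gamma_t$.

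If an instruction is undefined or exceeds its time budget, the learner plays a fixed action from then on. This happens only on the failure events of the analysis.

### 5.3 Comparison with Stradi et al. (2024) and Gangrade and Saligrama (2025)

The dual player of Stradi et al. (2024) responds to the expected cost of a randomized policy, which is what their metrics charge. Here the realized action is charged. For example, with reward $x$ and constraint $x\le0$, the uniform distribution on $[-1,1]$ has an optimal mean, yet playing it gives linear strong regret and violation. Our dual player therefore responds to each action separately.

Their estimates are optimistic. Subtracting a confidence width at every action would destroy convexity, so we add it. The price is that the width is charged at the comparator, which may have been poorly explored. Lemma 1 shows that this happens only if the comparator has performed badly. In that case the restarted copies gain enough against it to cover the charge. Finally, their multipliers are capped using the Slater margin, which the level search does not need.

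Gangrade and Saligrama (2025) explore through perturbations that are $\sqrt d$ times larger than the confidence radius, which causes their extra factor. We do not perturb the estimates. Their method remains much cheaper per round, since it solves only a few linear programs, and we make no claim of practical speed.

## 6 Theoretical Analysis

Section 6.1 relates the Lagrangian to the strong metrics, Section 6.2 bounds the regret of BR-EW, and Section 6.3 combines the two. The proofs are in Appendix B.

### 6.1 Results on the Lagrangian

Fix a convex body $S\subseteq K$ containing $x^*$, and let $\psi(v):=\min_{x\in S}F_v(x)$. The first lemma is our counterpart of the nonnegative-gap property of Stradi et al. (2024).

**Lemma 2.** *For all $v\ge\mathrm{OPT}$ and $x\in K$,*
$$F_v(x)\ge\max\big\{[\mathrm{OPT}-\langle\theta,x\rangle]^+,\ [G(x)]^+\big\}.$$
*Moreover, $\psi$ is convex, $\psi(\mathrm{OPT})=0$, and $\psi(v)\le v-\mathrm{OPT}$ for $v\ge\mathrm{OPT}$.*

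It is therefore enough to bound the sum of the certificates, as long as the level stays at or above OPT. The next lemma guarantees this and also limits the number of stages.

**Lemma 3.** *Suppose that $0<\frac34u_j\le\psi(v_j)\le u_j$ for all $j\le n$ in Algorithm 2. Then $v_1>\dots>v_{n+1}\ge\mathrm{OPT}$ and $u_n^2\le16\cdot2^{-n}$.*

### 6.2 Primal Algorithm

**Lemma 4.** *Run BR-EW with noise that is $3$-subgaussian given $\omega$ and the past. Suppose that each $f_t$ is determined by the earlier outputs and the history before the run. With probability at least $1-\delta/(4T)$, for all $\tau\le T$ and $x\in S$,*
$$H(y_\tau)\le c_\tau\le5\qquad\text{and}\qquad\sum_{t=1}^\tau\big(f_t(y_t)+c_t\big)\le\sum_{t=1}^\tau\big(f_t(x)+H(x)\big)+W\sqrt\tau .$$

The proof rests on one cancellation. The restarts make the regret against $x$ in epoch $k$ smaller by $D_k(x)/2$. In epoch $k+1$, the part of the width that depends on $x$ costs at most the same amount.

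### 6.3 Regret and Violation

**Theorem 1.** *In setting (S), with probability at least $1-\delta$, Algorithm 2 with $S=K$ attains*
$$\max\{R_T,V_T\}\le5W\sqrt{LT}=O\Big(d\sqrt T\,\ln^{3/2}(2T)\big(\ln^2(2d)+\sqrt{\ln(2mT/\delta)}\big)\Big).$$

This bound needs no Slater condition, and it depends on $m$ only through a logarithm. A strictly safe action lets us remove the violation altogether.

**Theorem 2.** *In setting (H), with probability at least $1-\delta$, Algorithm 3 attains $V_T=0$ and*
$$R_T\le C\Big(1+\frac\Delta\rho\Big)W\sqrt{LT}=\widetilde O\Big(\Big(1+\frac\Delta\rho\Big)d\sqrt T\Big).$$

**Theorem 3.** *In setting (A), with probability at least $1-\delta$, Algorithm 3 attains $V_T=0$ and*
$$R_T^{\rm adv}\le\frac{2W\sqrt T}\rho=\widetilde O\Big(\frac{d\sqrt T}\rho\Big).$$

The last two statements show that the algorithms are efficient and that their dependence on $d$ and $T$ is optimal up to logarithms.

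**Proposition 1.** *Theorems 1–3 hold for implementations whose running time is polynomial in $d$, $m$, $T$, $\ln(1/r_0)$ and $\ln(1/\delta)$, and, for Algorithm 3, in $\ln(2/\rho)$.*

**Proposition 2.** *Let $d\ge2$, $T\ge d^2$ and $\delta=1/T$. In each of the three settings, any regret bound that holds with probability $1-\delta$ on all instances is $\Omega(d\sqrt T)$. This is so even for $m=1$ and $\rho\ge1/8$.*

## Appendix

- Appendix A proves the confidence bound of Lemma 1.
- Appendix B proves the results of Section 6.
- Appendix C states the published results that we use, as Lemmas 8–12.

## A Confidence Intervals

We say that a random vector $\zeta$ *has proxy* $P$ if $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{u^\top Pu/2}$ for all $u$. For $\varepsilon\in(0,1)$, write $b(\varepsilon):=\ln^2(2d)+\sqrt{\ln(2/\varepsilon)}$.

**Lemma 5.** *Let $X$ have density $p\propto e^{-U}$ on a convex body $S$, where $U\ge0$ is convex, and let $M=\mathbb EXX^\top$. If $\zeta$ has proxy $M^{-1}$, then with probability at least $1-\varepsilon$,*
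$$|\langle\zeta,y\rangle|\le Cb(\varepsilon)\big(d+U(y)\big)\qquad\forall y\in S.$$

*Proof.* Let $\mu$ and $\Sigma$ be the mean and covariance of $X$. Let $Z$ be the symmetric convex body with support function
$$h_Z(u)=\big\|\langle u,\Sigma^{-1/2}(X-\mu)\rangle\big\|_{L_d}.$$
We first show that
$$\Sigma^{-1/2}(y-\mu)\in7\big(2+U(y)/d\big)Z\qquad\forall y\in S.\tag{1}$$

Fix $y$. Put $\tau=d/(2d+U(y))\le1/2$ and $X'=(1-\tau)X+\tau y$. For $x\in S$ and $x'=(1-\tau)x+\tau y$, convexity and $U\ge0$ give
$$U(x')\le U(x)+\tau U(y)\le U(x)+d.$$
The density of $X'$ at $x'$ is thus $(1-\tau)^{-d}p(x)\le(2e)^dp(x')$. Hence every affine function $\phi$ satisfies $\|\phi(X')\|_{L_d}\le2e\|\phi(X)\|_{L_d}$. Since $\tau\phi(y)=\phi(X')-(1-\tau)\phi(X)$, we get
$$|\phi(y)|\le\frac{2e+1}\tau\|\phi(X)\|_{L_d}.$$
Taking $\phi(x)=\langle u,\Sigma^{-1/2}(x-\mu)\rangle$ for all $u$ proves (1).

Since $M=\Sigma+\mu\mu^\top\succeq\Sigma$, the vector $\Sigma^{1/2}\zeta$ has proxy $I$. The body $Z$ has radius at most $Cd$ by Lemma 8, and Gaussian width at most $Cd\ln^2(2d)$ by Lemma 9. By Lemma 10, with probability at least $1-\varepsilon/2$,
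$$\sup_{z\in Z}|\langle\Sigma^{1/2}\zeta,z\rangle|\le Cd\,b(\varepsilon).$$
Together with (1), this gives $|\langle\zeta,y-\mu\rangle|\le Cb(\varepsilon)(d+U(y))$ for all $y\in S$. Finally, $\mu^\top M^{-1}\mu\le1$, so $|\langle\zeta,\mu\rangle|\le\sqrt{2\ln(4/\varepsilon)}$ with probability at least $1-\varepsilon/2$. ∎

A mixture of log-concave densities need not be log-concave, but the bound extends to it.

**Lemma 6.** *For $j\in[J]$, let $U_j$ and $M_j$ be as in Lemma 5, on the same body $S$. Let $\overline M=\frac1J\sum_jM_j$. If $\zeta$ has proxy $\overline M^{-1}$, then with probability at least $1-J\varepsilon$,*
$$|\langle\zeta,y\rangle|\le Cb(\varepsilon)\Big(d+\frac1J\sum_jU_j(y)\Big)\qquad\forall y\in S.$$

*Proof.* After a linear change of coordinates, we may assume that $\overline M=I$. The scalar inequality $s^{-1/2}\ge(3-s)/2$ gives $M_j^{-1/2}\succeq(3I-M_j)/2$. Hence $A:=\frac1J\sum_jM_j^{-1/2}\succeq I$.

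Define $\zeta_j:=M_j^{-1/2}A^{-1}\zeta$. Then $\zeta=\frac1J\sum_j\zeta_j$, and $\zeta_j$ has proxy $M_j^{-1/2}A^{-2}M_j^{-1/2}\preceq M_j^{-1}$. Apply Lemma 5 to each $\zeta_j$, take a union bound, and average over $j$. ∎

**Proof of Lemma 1.** Let $M_j$ be the second-moment matrix of $p_j$. By property 1, we can attach to each query of block $j$ a fair bit $\iota_t$ such that $y_t\sim p_j$ given $\iota_t=1$. Given the earlier history, the matrices $\iota_ty_ty_t^\top$ are i.i.d. with mean $M_j/2$. By Lemma 8, they satisfy the moment condition of Lemma 11 with a universal constant.

Since $N\ge\beta^2d$ and $C_0$ is large, their sum dominates $NM_j/4$, except with probability $\delta_0/(2T)$. So with probability at least $1-\delta_0/2$,
$$V:=\sum_ty_ty_t^\top\succeq\frac n4\overline M.\tag{2}$$

Now condition on $\omega$ and on the history before the batch. By property 2, this fixes the queries, the $U_j$, and whether (2) holds. We have $\widehat a-a=V^{-1}\sum_t\xi_ty_t$. By the tower rule, this vector has proxy $9V^{-1}$. Under (2), the vector $\sqrt n(\widehat a-a)/6$ therefore has proxy $\overline M^{-1}$.

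Apply Lemma 6 with $\varepsilon=\delta_0/(4mT)$ to each of the at most $m+1$ vectors. The total failure probability is at most $\delta_0/2$, and $6Cb(\varepsilon)\le\beta$ when $C_0$ is large. ∎

## B Proofs for Section 6

Until Appendix B.5, sampling is exact and Step 4 of BR-EW never fails. If a run is interrupted, the analysis continues it fictitiously with zero noise, so stopping rules do not affect the probability bounds.

### B.1 Lagrangian and Levels

**Proof of Lemma 2.** Let $v\ge\mathrm{OPT}$. By definition, $F_v(x)\ge\mathrm{OPT}-\langle\theta,x\rangle$ and $F_v(x)\ge G(x)$. The first right-hand side is nonnegative if $x\in Y$, and the second is positive otherwise. So $F_v(x)\ge0$, and the first claim follows.

The map $(v,x)\mapsto F_v(x)$ is jointly convex, so $\psi$ is convex. Finally, $0\le\psi(v)\le F_v(x^*)=v-\mathrm{OPT}$. ∎

**Proof of Lemma 3.** We use induction on $j$, starting from $v_1=1\ge\mathrm{OPT}$. Lemma 2 gives $0<h_1\le\psi(v_1)\le v_1-\mathrm{OPT}$, so $v_1>v_2\ge\mathrm{OPT}$.

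Let $2\le j\le n$, and assume that $v_{j-1}>v_j\ge\mathrm{OPT}$. Since $\psi(v_j)>0$, we have $v_j>\mathrm{OPT}$. Convexity and $\psi(\mathrm{OPT})=0$ give
$$0<\frac{\frac34u_j}{v_j-\mathrm{OPT}}\le\frac{\psi(v_j)}{v_j-\mathrm{OPT}}\le\frac{\psi(v_{j-1})-\psi(v_j)}{h_{j-1}}\le\frac{u_{j-1}-\frac34u_j}{h_{j-1}}.$$
Thus $q:=3u_j/(4u_{j-1})$ lies in $(0,1)$, and $0<h_j\le v_j-\mathrm{OPT}$. This completes the induction.

Since $q(1-q)\le1/4$,
$$\frac{h_j}{h_{j-1}}=\frac q{1-q}\ge4q^2\ge\frac{2u_j^2}{u_{j-1}^2}.$$
So $h_j/u_j^2$ at least doubles at every stage. Every $h_j$ is at most $1-\mathrm{OPT}\le2$, and $h_1/u_1^2=9/(16h_1)\ge1/4$. Hence $2/u_n^2\ge2^{n-1}/4$, as claimed. ∎

### B.2 Primal Regret

**Proof of Lemma 4.** The parameters satisfy
$$\frac{\beta d}{\sqrt{n_k}}=\epsilon_k,\qquad\frac d{\eta_k}=16n_k\epsilon_k,\qquad n_{k+1}=4n_k.$$

*Step 1: the certificates are valid.* Within epoch $k$, the outputs and the losses do not depend on the observations of that epoch. So the epoch is a log-concave batch, with $p_j=p_{1,j}$ and $U_j=\eta_k(Q_{1,j}-z_j)\ge0$. The width in Lemma 1 equals $w_k:=\epsilon_k+D_k/(16n_k)$. Except with probability $\delta_0$ per completed epoch,
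$$H\le\overline H_{k+1}\le H+2w_k\quad\text{on }S.\tag{3}$$
Since $|H|\le2$, we also have $H\le\overline H_0\le H+4$.

We claim that every $\ell_t$ has oscillation (maximum minus minimum) at most $6$. This is clear in epoch $0$. If it holds in epoch $k$, then $0\le D_k\le6(n_k-N)+1\le6n_k$, so $2w_k\le11/4$. The oscillations of $f_t$ and $H$ are at most $1$ and $2$, so (3) proves the claim for epoch $k+1$. The same bounds give $H(y_t)\le c_t\le5$.

*Step 2: one copy of exponential weights.* Fix epoch $k$ and omit its index from the parameters. Let $I$ be an interval of rounds of the epoch that starts at the beginning of block $s$. Let $Q_I=\sum_{t\in I}\ell_t$, and let $j(t)$ be the block of round $t$.

The loss accumulated in a block, complete or not, has oscillation at most $6N$. Apply Hoeffding's lemma to each block and telescope the normalizing constants. This gives
$$\sum_{t\in I}\mathbb E_{p_{s,j(t)}}\ell_t\le-\frac1\eta\ln\frac{\int_Se^{-\eta Q_I}}{\operatorname{vol}S}+\frac{\eta J(6N)^2}8.$$
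For any $x\in S$, the set $(1-\epsilon)x+\epsilon S$ has relative volume $\epsilon^d$. By convexity, $Q_I\le Q_I(x)+6n\epsilon$ on this set. Therefore
$$\sum_{t\in I}\mathbb E_{p_{s,j(t)}}\ell_t\le\min_SQ_I+6n\epsilon+\frac{dk\ln2}\eta+\frac9{32}n\epsilon\le\min_SQ_I+B,\tag{4}$$
where $B:=(12k+7)n\epsilon$.

*Step 3: restarts give negative regret.* Copy $s$ uses $p_{1,j}$ for $j<s$ and $p_{s,j}$ for $j\ge s$. Apply (4) to its two pieces. On every prefix of the epoch, the regret of its expected losses against any $x$ is at most $2B$.

On the first piece, (4) compares with $\min_SQ_{1,s}\le z_s+1$. So on the whole epoch, the regret of copy $s$ against $x$ is at most
$$2B+1-\big(Q_{1,s}(x)-z_s\big).$$
The conditional law of $y_t$ is a mixture of the copies with fixed weights, each at least $1/(2J)$. The subtracted terms are nonnegative, so their weighted average is at least $D_k(x)/2$.

The loss $\ell_t$ is fixed before $y_t$ is drawn. By the maximal Azuma–Hoeffding inequality, except with probability $\delta_0$, the realized loss of every prefix exceeds the sum of its conditional means by at most
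$$6\sqrt{\tfrac n2\ln(1/\delta_0)}\le\beta\sqrt n\le n\epsilon.$$
Thus, for every prefix $I$ of epoch $k$ and every $x\in S$,
$$\sum_{t\in I}\big(\ell_t(y_t)-\ell_t(x)\big)\le(24k+16)n_k\epsilon_k-\tfrac12D_k(x)\,\mathbf 1\{I\text{ is the whole epoch}\}.\tag{5}$$

*Step 4: the cost of pessimism.* Put $D_{-1}:=0$. By (3), and by $\overline H_0\le H+4$ when $k=0$,
$$\sum_{t\in I}\big(\overline H_k(x)-H(x)\big)\le4n_k\epsilon_k+\tfrac12D_{k-1}(x).\tag{6}$$

Let round $\tau$ lie in epoch $\bar k$. If $\bar k=0$, each round contributes at most $5$, and $5\tau\le5\beta d\sqrt\tau$. Otherwise, add (5) and (6) over $k\le\bar k$. Each term $D_{k-1}(x)/2$ in (6) is cancelled by (5) for the preceding, complete epoch. Since $\ell_t(y_t)=f_t(y_t)+c_t$, we obtain
$$\sum_{t\le\tau}\big(f_t(y_t)+c_t-f_t(x)-H(x)\big)\le\sum_{k\le\bar k}(24k+20)n_k\epsilon_k\le(48\bar k+40)\beta d\sqrt{n_{\bar k}}.$$
We have $n_{\bar k}\le4\tau$ and $\bar k\le1+\frac12\log_2T$, so the right-hand side is at most $W\sqrt\tau$. There are at most $T$ epochs, so the failure probability is at most $2T\delta_0=\delta/(4T)$. ∎

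### B.3 Soft Constraints

**Proof of Theorem 1.** We prove the following for any convex body $S\subseteq K$ containing $x^*$, and for $3$-subgaussian noise. With probability at least $1-\delta/4$, the first $T$ outputs of Algorithm 2 satisfy
$$c_t\ge\max\big\{[\mathrm{OPT}-\langle\theta,y_t\rangle]^+,[G(y_t)]^+\big\}\quad\text{for all }t,\qquad\sum_{t\le T}c_t\le5W\sqrt{LT}.\tag{7}$$
The theorem is the case $S=K$.

If $v_j\in[\mathrm{OPT},1]$, then Lemma 4 applies to stage $j$, with $(a_0,b_0)=(-\theta,-v_j)$ and $(a_i,b_i)=(g_i,\alpha_i)$. There are at most $T$ stages. So with probability at least $1-\delta/4$, its conclusion holds in every such stage. We work on this event.

If such a stage stops at length $\tau$, then $u_j\ge4W/\sqrt\tau>0$, and
$$\psi(v_j)\le u_j\le\psi(v_j)+W/\sqrt\tau\le\psi(v_j)+u_j/4.$$
By induction and Lemma 3, all the levels lie in $[\mathrm{OPT},1]$. Lemmas 2 and 4 now give the first part of (7).

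A completed stage $j$ has $16/T\le u_j^2\le16\cdot2^{-j}$. Hence at most $L$ stages are started. By the stopping rule and $c_t\le5$, the certificates of a stage of length $\tau_j$ sum to at most $4W\sqrt{\tau_j}+5\le5W\sqrt{\tau_j}$. Since $\sum_j\tau_j\le T$, the Cauchy–Schwarz inequality gives the second part of (7). ∎

### B.4 Hard Constraints

We use the following consequence of the convexity of $G$. If $0<\rho_0\le\rho$, $c\ge0$ and $G(y)\le c$, then
$$G\big(\gamma y+(1-\gamma)x^\circ\big)\le\gamma c-(1-\gamma)\rho\le0\qquad\text{for }\gamma=\frac{\rho_0}{\rho_0+c}.\tag{8}$$

**Lemma 7.** *Suppose that $0<\rho_0\le\rho$. With probability at least $1-T\delta_0$, the localization step has the following properties.*

1. *It plays only safe actions, and it lasts at most $W\sqrt T/\rho_0$ rounds.*
2. *In (H), each of its rounds has regret at most $\Delta+\rho_0$.*
3. *If it finishes, then $\{x\in K:\Phi(x)\le0\}\subseteq S\subseteq\{x\in K:G(x)\le\rho_0\}$.*
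4. *Every body $S$ that it forms contains $x^\circ+\frac{\rho_0}8(K-x^\circ)$.*

*Proof.* Note that $\Phi$ is convex, $\Phi\le2$ on $K$, $\Phi(x^\circ)\le0$ and $\rho\le2$. We maintain the invariant
$$\{x\in K:\Phi(x)\le\kappa/2\}\subseteq S\subseteq\{x\in K:\Phi(x)\le\kappa\},\tag{9}$$
which holds at the start.

Consider an iteration. Let $n$ be its length, $\gamma=\rho_0/(\rho_0+\kappa)$ and $S'=x^\circ+\gamma(S-x^\circ)$. By (8) and (9), all points of $S'$ are safe. In (H), their regret is at most $\Delta+\gamma\kappa\le\Delta+\rho_0$.

The iteration is a log-concave batch on $S'$, with $J=1$ and $U_1=0$. By Lemma 1, except with probability $\delta_0$, all estimation errors on $S'$ are at most $\beta d/\sqrt n\le\rho_0/32$. The set $S'$ contains $x^\circ$. For $x\in S$ with image $x'\in S'$,
$$x=\frac{x'-(1-\gamma)x^\circ}\gamma,\qquad x-x^\circ=\frac{x'-x^\circ}\gamma.$$
Hence $|\widehat\Phi-\Phi|\le\rho_0/(16\gamma)\le\kappa/8$ on $S$. So (9) holds after the update.

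Properties 2 and 3 follow. For property 4, convexity gives $\Phi\le\kappa/2$ on $x^\circ+\frac\kappa4(K-x^\circ)$, and $\kappa\ge\rho_0/2$ throughout.

It remains to count rounds. If $n<T$, then $2/\rho_0\le\sqrt T$, and there are at most $L$ iterations. In all cases, the number of rounds is therefore at most
$$\min\{T,Ln\}\le\sqrt{LnT}\le\frac{33\beta d\sqrt{LT}}{\rho_0}\le\frac{W\sqrt T}{\rho_0}.\qquad∎$$

**Proof of Theorem 2.** *Margin.* Except with probability $\delta_0$, we have $|\widehat\rho_t-\rho|\le\beta/\sqrt t$ throughout this step. When it stops, $\rho_0\le\rho\le\widehat\rho_t+\beta/\sqrt t\le2\rho_0$. It has stopped once $4\beta/\sqrt t\le\rho$. So it lasts at most $\min\{T,25\beta^2/\rho^2\}\le5\beta\sqrt T/\rho$ rounds. Each is safe and has regret $\Delta$.

*Localization.* By Lemma 7, this step is safe and has regret at most $(1+\Delta/\rho_0)W\sqrt T$. Since $\Phi(x^*)\le0$, its output contains $x^*$.

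*Main phase.* We treat the coins $\chi_t$ as part of the noise, and not of the seed $\omega$. For an unknown vector $a$, the value returned to Algorithm 2 is
$$\langle a,y_t\rangle+\frac1{\gamma_t}\Big(\xi_t-\big(\chi_t-(1-\gamma_t)\big)\langle a,x^\circ\rangle-\chi_t\xi_t'\Big),$$
where $\xi_t$ and $\xi_t'$ are the noises in $o_t$ and $o_t'$. Condition successively on the three terms, using Hoeffding's lemma for the middle one. The error is then subgaussian with variance proxy $(1+\frac14+1)/\gamma_t^2\le9$. So (7) holds with probability at least $1-\delta/4$.

By (7) and Lemma 7, $G(y_t)\le\min\{c_t,\rho_0\}$. So $x_t$ is safe by (8). Inner round $t$, together with its possible extra round, has strong regret at most $c_t+(1-\gamma_t)\Delta+\chi_t\Delta$. Moreover, $1-\gamma_t\le c_t/\rho_0$.

Given the past, $\mathbb Ee^{\chi_t}\le e^{2(1-\gamma_t)}$. By Markov's inequality, except with probability $\delta_0$,
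$$\sum_t\chi_t\le2\sum_t(1-\gamma_t)+\min\{T,\ln(1/\delta_0)\}\le\frac2{\rho_0}\sum_tc_t+\beta\sqrt T.$$
The regret of the main phase is thus at most $(1+3\Delta/\rho_0)\,5W\sqrt{LT}+\Delta\beta\sqrt T$.

Add the three contributions, and use $\rho_0\ge\rho/2$ and $\Delta\le2$. The failure probability is at most $(T+2)\delta_0+\delta/4\le5\delta/8$. ∎

**Proof of Theorem 3.** By Lemma 7, localization is safe and has regret at most $W\sqrt T/\rho$. Its output satisfies $Y\subseteq S\subseteq\{G\le\rho\}$.

In the main phase, $H=[G]^+$ has the required form, with $a_0=0$ and $b_0=0$. Since $x_t=\gamma_ty_t$, the returned values are observations at $y_t$ with $2$-subgaussian noise. The action $x_t$ is a function of $(y_t,c_t)$, so each loss is determined by the earlier outputs and the history before the run. Also, $\rho f_t$ takes values in $[0,1]$. Hence Lemma 4 applies.

It gives $c_t\ge[G(y_t)]^+$, so $x_t$ is safe by (8). By convexity,
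$$\rho f_t(x_t)\le\rho f_t(y_t)+\rho(1-\gamma_t)\le\rho f_t(y_t)+c_t.$$
Since $H=0$ on $Y$, Lemma 4 bounds the regret of the main phase against every $x\in Y$ by $W\sqrt T/\rho$. The failure probability is at most $T\delta_0+\delta/(4T)\le3\delta/8$. ∎

### B.5 Running Time and Optimality

**Proof of Proposition 1.** Apart from linear algebra, the algorithms draw at most $T$ log-concave samples and approximately minimize at most $T$ convex functions. On the events above, all the functions involved have oscillation at most $6T$.

To evaluate one of them at $y$, compute $\overline H_0(y),\overline H_1(y),\dots$ in order and store the values. This takes at most $T$ calls to the loss oracles and polynomially many operations.

Each body is $K$ intersected with at most $(m+1)L$ explicit halfspaces, or a homothetic copy of such a set. So it has a membership oracle. By Lemma 7, each body used by Algorithm 3 contains a known ball of radius at least $r_0\rho_0^2/32$.

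Apply Lemma 12 to each of the at most $2T$ tasks, with error $\varepsilon=\delta/(16T)$. The resulting run can be coupled with an exact run so that they differ with probability at most $\delta/8$. The proofs above use failure probability at most $5\delta/8$, so the theorems continue to hold. ∎

**Proof of Proposition 2.** Consider linear bandits on the unit ball of $\mathbb R^d$, with standard Gaussian noise and $T\ge d^2$. Every algorithm has expected regret $\Omega(d\sqrt T)$ for some $\theta$ with $\|\theta\|\le1/2$ (Lattimore and Szepesvári, 2020, Theorem 24.2). Taking $g_1=0$ and $\alpha_1=1$ embeds this problem in (S) and (H).

For (A), take
$$K=\{(z,s)\in\mathbb R^{d-1}\times\mathbb R:\|z\|\le\tfrac12,\ |s|\le\tfrac12\},\quad g_1=\tfrac12(-\theta,1),\quad\alpha_1=\tfrac18,\quad f_t(z,s)=\tfrac12-s.$$
The constraint reads $s\le\frac14+\langle\theta,z\rangle$. So a safe action has regret at least $\frac12(\|\theta\|-\langle\theta,2z\rangle)$. Its constraint feedback can be computed from a noisy value of $\langle\theta,2z\rangle$. A safe algorithm therefore yields a linear bandit algorithm in dimension $d-1$, which plays $2z_t$ and has at most twice its regret.

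In all three settings, the failure event adds only $O(1)$ to the expected regret. ∎

## C Technical Lemmas

**Lemma 8 (Borell, 1974).** *If $X$ is a log-concave random vector, not necessarily centered, then $\|\langle u,X\rangle\|_{L_q}\le Cq\|\langle u,X\rangle\|_{L_2}$ for all $u$ and all $q\ge1$.*

The Gaussian width of a set $Z$ is $w(Z):=\mathbb E\sup_{z\in Z}\langle\Gamma,z\rangle$, where $\Gamma\sim\mathcal N(0,I)$.

**Lemma 9 (Milman, 2015, Theorem 1.2 and (1.3), with $p=d$).** *Let $X\in\mathbb R^d$ be log-concave, with mean zero and identity covariance. The body $Z$ with support function $u\mapsto\|\langle u,X\rangle\|_{L_d}$ satisfies $w(Z)\le Cd\ln^2(1+d)$.*

**Lemma 10 (Talagrand; see Vershynin, 2018, Sections 8.5–8.6).** *Let $\zeta$ have proxy $I$, and let $Z$ be bounded and symmetric. With probability at least $1-\varepsilon$,*
$$\sup_{z\in Z}|\langle\zeta,z\rangle|\le C\Big(w(Z)+\sup_{z\in Z}\|z\|\sqrt{\ln(2/\varepsilon)}\Big).$$

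**Lemma 11 (Oliveira, 2016; Theorem 3.1 of the arXiv version).** *Let $A_1,\dots,A_N$ be i.i.d. positive semidefinite $d\times d$ matrices with mean $\Sigma$. Suppose that $\sqrt{\mathbb E(u^\top A_1u)^2}\le\mathsf h\,u^\top\Sigma u$ for all $u$, where $\mathsf h>1$. With probability at least $1-\varepsilon$,*
$$\frac1N\sum_{t=1}^NA_t\succeq\Big(1-7\mathsf h\sqrt{\frac{d+2\ln(2/\varepsilon)}N}\Big)\Sigma.$$

**Lemma 12 (Lovász and Vempala, 2006).** *Let $S$ be a convex body in the unit ball, with a membership oracle and a known inscribed ball of radius $r$. Let $U$ be a convex function on $S$, with an evaluation oracle and oscillation at most $A$. Each of the following tasks takes time polynomial in $d$, $A$, $\ln(1/r)$ and $\ln(1/\varepsilon)$:*

- *sampling within total variation $\varepsilon$ of the density proportional to $e^{-U}$ on $S$;*
- *computing $\min_SU$ to additive error $1/2$, with probability at least $1-\varepsilon$.*
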